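\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\DG}{\mathcal{DG}}
\newcommand{\acsp}{\#\mathrm{ACSP}}
\newcommand{\logcfl}{\mathrm{LOGCFL}}
\newcommand{\slog}{\#\mathrm{LOGCFL}}
\newcommand{\fl}{\mathrm{FL}}
\newcommand{\flc}{\mathrm{FL}_{\mathbb{C}}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\XOR}{\mathit{XOR}}
\newcommand{\OR}{\mathit{OR}}
\newcommand{\NAND}{\mathit{NAND}}
\newcommand{\Imp}{\mathit{Implies}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\val}{\mathit{val}}
\newcommand{\one}{\mathbf{1}}
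\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}
\sloppy

\begin{center}
{\Large\bf A Short Proof of a Corrected Dichotomy for Complex-Weighted\\[1mm]
Counting Acyclic Constraint Satisfaction Problems}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yamakami (2024) stated a dichotomy for complex-weighted Boolean counting acyclic
constraint satisfaction problems (\#ACSPs) with free unary constraints and free
XOR: such a problem is in $\flc$ if all its constraints are of product type, and
is $\slog$-hard under logspace reductions otherwise. We do not prove the hardness
half in this form. We show that it is equivalent to the collapse
$\slog\subseteq\fl$, which implies $\mathrm{L}=\mathrm{NL}$. Here reductions are
Turing machines that write weights as rational expressions in finitely many fixed
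constants.

We give a short proof of the dichotomy after one change: products of unary
constraints, of every arity, are also free. Constraints are given by their value
tables. The criterion, the complexity classes, and the reductions stay the same,
and XOR is not needed. The original statement follows for every constraint set
closed under adding dummy variables. The hardness proof uses one polynomial
factorization, a few products of $2\times2$ matrices, and a labeled binary tree.

\medskip\noindent
{\bf Key words:} counting constraint satisfaction problem, acyclic hypergraph,
\#LOGCFL, logarithmic space, dichotomy, multilinear polynomial
\end{abstract}

\section{Background and a Summary of Contributions}\label{sec:intro}

We recall the classification in question and then say which part of it we prove.

\subsection{From \#CSPs to Acyclic \#CSPs}

A weighted Boolean \emph{counting constraint satisfaction problem} (\#CSP) asks
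for the sum, over all Boolean assignments, of a product of constraint values.
Dyer, Goldberg, and Jerrum \cite{DGJ09} classified these problems for nonnegative
weights, and Cai, Lu, and Xia \cite{CLX14} did so for complex weights. In both
cases one tractable family consists of the constraints of \emph{product type},
that is, the products of unary constraints, equalities, and binary disequalities
($\XOR$). As in \cite{Yam12}, we call this family $\ED$.

Instances with an acyclic constraint hypergraph can be evaluated with
polynomially many arithmetic operations (see, e.g., \cite{DM14}), so their
classification calls for smaller complexity classes. Gottlob, Leone, and
Scarcello \cite{GLS01} proved that the acyclic decision problem over unrestricted
domains is $\logcfl$-complete. Chen, Lou, Papakonstantinou, and Tang \cite{CLPT11}
obtained the same hardness for Boolean satisfiability at logarithmic treewidth.
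Constant treewidth behaves differently. There the sums can be written as small
arithmetic formulas \cite{FKL07,Men11}, and Elberfeld, Jakoby, and Tantau
\cite{EJT10} showed how to count solutions in logarithmic space.

Yamakami \cite{Yam24} studied the problem $\acsp(\FF)$ of evaluating acyclic
instances with constraints from a set $\FF$. Let $\UU$ be the set of unary
constraints. The main theorem of that paper \cite[Theorem 1.1]{Yam24} makes the
following assertion for every $\FF$.
\begin{quote}
{\bf (Y)} The problem $\acsp(\FF,\UU,\XOR)$ lies in $\flc$ when
$\FF\subseteq\ED$, and it is $\slog$-hard under logspace reductions when
$\FF\not\subseteq\ED$.
\end{quote}
We know of no other proof of (Y) and of no earlier correction to it.

\subsection{Main Contributions}

We prove the first half of (Y) in full. \emph{We do not prove the second half for
all $\FF$}, and Theorem \ref{thm:barrier} below shows that a proof of it would
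establish $\mathrm{L}=\mathrm{NL}$. The dichotomy does hold if $\UU$ is replaced
by the set $\DG$ of \emph{degenerate} constraints, which are the products
$u_1(x_1)\cdots u_k(x_k)$ of unary constraints for all $k\geq1$. Note that
$\UU\subseteq\DG\subseteq\ED$.

\begin{theorem}\label{thm:main}
Let $\FF$ be any set of constraints, and let constraints be given by their value
tables. If $\FF\subseteq\ED$, then $\acsp(\FF,\DG,\XOR)$ is in $\flc$. Otherwise
it is $\slog$-hard under logspace reductions, and so is $\acsp(\FF,\DG)$.
\end{theorem}

Apart from unary constraints, the only members of $\DG$ that the reduction uses
are the constant functions $\one_k\equiv1$ of arity $k$. Such a constraint
changes no weight, but its hyperedge hides every cycle among its variables. We
can therefore use ordinary gadgets, whatever their shape. Dummy variables serve
the same purpose.

\begin{corollary}\label{cor:dummy}
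With constraints given by value tables, {\rm(Y)} holds for every $\FF$ that
contains all the functions $\one_k$, and for every $\FF$ that is closed under
adding dummy variables.
\end{corollary}

The second theorem explains why some change to (Y) is needed.

\begin{theorem}\label{thm:barrier}
Adopt the conventions on complex numbers of Section \ref{sec:numbers}.
\begin{enumerate}
\item[(1)] If the arities in $\FF$ are bounded, then $\acsp(\FF,\UU,\XOR)$ is in
$\flc$, whether or not $\FF\subseteq\ED$.
\item[(2)] The following are equivalent: {\rm(a)} {\rm(Y)} holds for every $\FF$;
{\rm(b)} {\rm(Y)} holds for $\FF=\{\OR_2\}$; {\rm(c)} $\slog\subseteq\fl$.
Moreover, {\rm(c)} implies $\mathrm{L}=\mathrm{NL}=\logcfl$.
\item[(3)] If reductions may be computed in $\flc$, then {\rm(a)} and {\rm(b)}
are equivalent to $\slog\subseteq\flc$.
\end{enumerate}
\end{theorem}

Thus (Y) fails for $\FF=\{\OR_2\}$ unless
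$\mathrm{L}=\logcfl$.\footnote{The preprint \cite{Mon26} claims
$\mathrm{NL}\neq\logcfl$, which would refute (Y) outright. We have not checked
that claim and do not use it.}

The argument in \cite{Yam24} develops a theory of acyclic gadgets, treats several
forms of binary constraints separately, and imports four structural results from
\cite{Yam12}. Our proof of Theorem \ref{thm:main} uses none of this. Its hardness
half consists of Lemmas \ref{lem:binary} and \ref{lem:nand} and Proposition
\ref{prop:hard}, and needs only the circuit description of $\slog$. Its other
half needs only logspace connectivity.

Most of the ingredients have precedents. Lemma \ref{lem:binary} is a variant of a
theorem of Popescu and Rohrlich \cite{PR92,GG17} on entangled states, which
Backens \cite[Theorem 12]{Bac17} applied to Holant problems together with generic
choices of unary weights. We prove it with the commutator of Shpilka and
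Volkovich \cite{SV10}. The matrix products in Lemma \ref{lem:nand} and the
signed sum \eqref{eq:clause} follow \cite[Section 3]{Yam24}. The labeled tree in
Proposition \ref{prop:hard} is a counting version of the constructions in
\cite{GLS01,CLPT11}. Proposition \ref{prop:easy} is the usual algorithm for
product type \cite{DGJ09,CLX14}, run in small space, and Lemma \ref{lem:formula}
is standard dynamic programming.

\subsection{Conventions on Complex Numbers}\label{sec:numbers}

Complex numbers are symbolic objects in \cite{Yam24}, and we make this precise as
follows. A function is in $\flc$ if it is computed in polynomial time by a
deterministic machine with read-only input, write-only output, $O(\log n)$ bits
of work space, and a constant number of complex registers. The machine has
finitely many built-in constants. It can apply the field operations to its
registers and test them for zero. Like $\fl$, this class is closed under
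composition, since intermediate output can be recomputed on demand.

As in \cite{Yam24}, a \emph{logspace reduction} from $\varphi$ to $\psi$ is a
function $h\in\fl$ with $\varphi(x)=\psi(h(x))$ for all $x$. Such a reduction has
to write weights as strings. We let each reduction fix finitely many arbitrary
complex numbers $c_1,\ldots,c_e$. It writes a weight as a quotient of two integer
polynomials in these numbers, with coefficients in binary and exponents in unary.
This covers rational weights, any fixed number field, and any finite stock of
symbols. The reductions behind Theorem \ref{thm:main} use only finitely many
distinct weights, so they do not depend on the details of this convention.

\section{Preparation: Notation and Known Results}

This section fixes terminology and states the published results that we use.

\subsection{Hypergraphs and Circuits}

A hypergraph is \emph{acyclic} if it can be emptied by repeating two steps:
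delete a vertex that lies in at most one hyperedge, or delete a hyperedge that is
empty or contained in another one.

A \emph{semi-unbounded circuit} has literals as inputs, AND gates of fan-in two,
and OR gates of any fan-in. Fan-out is unrestricted. Given an input string, put
$\val(\gamma)=1$ for a true literal $\gamma$ and $\val(\gamma)=0$ for a false
one, and extend $\val$ by adding at OR gates and multiplying at AND gates. The
value of the output gate is the number of accepting subtrees of the unfolded
circuit. The class $\slog=\#\mathrm{SAC}^1$ consists of the functions computed in
this way by logspace-uniform families of polynomial size and logarithmic depth
\cite{Vin91,NR95}. The languages in $\logcfl$ are those accepted by such families
\cite{Ven91}, and $\mathrm{L}\subseteq\mathrm{NL}\subseteq\logcfl$.

\subsection{Logspace Algorithms}

Connectivity in undirected graphs is decidable in logarithmic space \cite{Rei08}.
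The next two facts are needed only for Theorem \ref{thm:barrier}. A
\emph{shallow formula} is an arithmetic formula of depth $O(\log n)$ with $+$ and
$\times$ gates of fan-in two, where $n$ is the input length.

\begin{fact}[\cite{EJT10}]\label{fact:tw}
For each fixed $w$, a logspace machine computes, for every $n$-vertex graph of
treewidth at most $w$, a tree decomposition of constant width whose tree is
rooted, binary, and of depth $O(\log n)$.
\end{fact}

\begin{fact}[\cite{BC92,CDL01}]\label{fact:eval}
Shallow formulas with complex leaves can be evaluated in $\flc$. Shallow formulas
whose leaves are binary integers can be evaluated in $\fl$. Integer division is
in $\fl$.
\end{fact}

For the first claim, Ben-Or and Cleve \cite{BC92} turn a formula of depth $d$
into at most $4^d$ instructions on three registers, by a recursion that keeps
$O(1)$ bits per level. For the second, one runs these instructions modulo small
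primes and converts the residues to binary by \cite{CDL01}.

\section{Counting Acyclic CSPs and Their Gadgets}

We define the problems and show that every constraint outside $\ED$ expresses
every Boolean clause.

\subsection{Constraints and the Problems \#ACSP($\FF$)}

A \emph{constraint} is a function $f\colon\{0,1\}^k\to\mathbb{C}$ with $k\geq1$,
applied to a tuple of variables called its \emph{scope}. Its \emph{support} is
the set on which it is nonzero. We write a unary constraint as $[f(0),f(1)]$ and
a binary one as the matrix $(f(x,y))_{x,y}$. In particular, $\Delta_0=[1,0]$,
$\Delta_1=[0,1]$, $\EQ$ is the identity matrix, and
\[
\XOR=\mat0110,\quad \OR_2=\mat0111,\quad \NAND_2=\mat1110,\quad \Imp=\mat1101 .
\]
The set $\ED$ consists of all products of unary constraints, $\EQ$, and $\XOR$.
For a statement $E$, we let $[E]$ be $1$ if $E$ holds and $0$ otherwise.

An instance $I$ of $\acsp(\FF)$ has a finite set of Boolean variables and a list
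of constraints from $\FF\cup\{\Delta_0,\Delta_1\}$, each given by the table of
its $2^k$ values. The scopes must form an acyclic hypergraph. The output
$\cnt(I)$ is the sum, over all assignments, of the product of the constraint
values. Commas in $\acsp(\cdot)$ denote unions.

A constraint $g(x)$ is \emph{expressible} from a set $\GG$ if it equals
$\sum_y\prod_j g_j$, where $y$ is a tuple of auxiliary variables and each
$g_j\in\GG$ is applied to some of the variables in $x$ and $y$. We call such an
expression a \emph{gadget}. It need not be acyclic. Substituting gadgets into one
another shows that expressibility is transitive.

\subsection{From Any Arity to Arity Two}

\begin{lemma}\label{lem:binary}
If $f\notin\ED$, then some invertible $2\times2$ matrix with at most one zero
entry is expressible from $\{f\}\cup\UU$.
\end{lemma}

\begin{proof}
Factor the nonzero polynomial $P=\sum_x f(x)\,t_1^{x_1}\cdots t_k^{x_k}$ into
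irreducibles over $\mathbb{C}$. Degrees in each variable add, so the factors are
multilinear and have disjoint sets of variables. Hence $f$ is, up to a scalar,
the product of their coefficient functions and of $\Delta_0(x_l)$ for the
variables $t_l$ absent from $P$.

A function supported on at most two points is in $\ED$: pin the coordinates where
the points agree, tie the others to a single coordinate by $\EQ$ or $\XOR$, and
put the weights on that coordinate. So some irreducible factor $Q$ of $P$ has at
least three monomials. Choose a variable $t_i$ that separates one of three such
monomials from the other two, and a variable $t_j$ that separates those two. Then
\[
Q=A+Bt_j+Ct_i+Dt_it_j ,
\]
where $A,B,C,D$ are free of $t_i$ and $t_j$, and at least three of them are
nonzero.

We claim that $AD\neq BC$. Otherwise all four are nonzero and
$AQ=(A+Ct_i)(A+Bt_j)$. The irreducible polynomial $Q$ then divides one of the two
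nonzero factors on the right. This is impossible, since $Q$ involves both $t_i$
and $t_j$ and each factor misses one of them.

Write $P=QR$, so that $R$ is free of $t_i$ and $t_j$. Choose numbers $\tau_l$,
for $l\neq i,j$, at which $R$, $AD-BC$, and the nonzero members of
$\{A,B,C,D\}$ do not vanish. Apply $[1,\tau_l]$ to each variable $x_l$ of $f$
with $l\neq i,j$, and sum these variables out. The result is the matrix
$R\cdot\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ evaluated at
$\tau$.
\end{proof}

\subsection{From Binary Constraints to Clauses}

When unary constraints are available, the expressible matrices are closed under
transposition, matrix products, entrywise products, and multiplication by
diagonal matrices on either side.

\begin{lemma}\label{lem:nand}
Let $M$ be an invertible $2\times2$ matrix with at most one zero entry. Then
$\NAND_2$ and $\Imp$ are expressible from $\{M\}\cup\UU$.
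\end{lemma}

\begin{proof}
Let $M=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ and
$\delta=ad-bc$, and put
\[
S=M\,\diag(1,t)\,M^{T}=\mat pqqr,\qquad
p=a^2+tb^2,\quad q=ac+tbd,\quad r=c^2+td^2 .
\]
At least one of $ac$ and $bd$ is nonzero. Therefore $q$, $r$,
$pr-q^2=t\delta^2$, and $pr+q^2=t\delta^2+2q^2$ are nonzero polynomials in $t$.
Fix a value of $t$ at which none of them vanishes. Then
\[
S\,\diag(r^2,-q^2)\,S=(pr-q^2)\mat{pr+q^2}{qr}{qr}{0}
\]
has exactly one zero entry, and scaling its rows and columns gives $\NAND_2$.
Next, $\OR_2=\NAND_2\cdot\diag(1,-1)\cdot\NAND_2$. The entrywise product of
$\OR_2$ and $\NAND_2$ is $\XOR$. Finally, $\Imp=\NAND_2\cdot\XOR$.
\end{proof}

Put $K_0=\NAND_2$ and $K_1=\Imp$, so that $K_b(0,x)=1$ and $K_b(1,x)=[x=b]$. For
every $a\in\{0,1\}^{\ell}$ we have
\begin{equation}\label{eq:clause}
[(x_1,\ldots,x_\ell)\neq a]=\sum_{z\in\{0,1\}}(-1)^z\prod_{i=1}^{\ell}K_{a_i}(z,x_i).
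\end{equation}
Given $f\notin\ED$, fix gadgets for $K_0$ and $K_1$ by the two lemmas. Then
\eqref{eq:clause} is a gadget for $[x\neq a]$ with $O(\ell)$ auxiliary variables.
It uses only $f$ and a finite set of unary constraints that depends on $f$ alone.

\section{The Complexity of \#ACSP($\FF$)}

We first prove an upper and a lower bound. We then derive the corrected
classification, and finally return to (Y).

\subsection{Supporting Results}

\begin{proposition}\label{prop:easy}
$\acsp(\ED)$ is in $\flc$.
\end{proposition}

\begin{proof}
We first read a factorization of each constraint $g$ from its table. If $g=0$, we
output $0$. Otherwise take the first $a$ with $g(a)\neq0$, and let $a^B$ denote
$a$ with the coordinates in $B$ flipped. Write $i\sim j$ if $x_i\oplus x_j$ is
constant on the support of $g$. For each class $B$ of $\sim$, let $w_B$ be the
unary constraint with value $1$ at $a_{\min B}$ and value $g(a^B)/g(a)$ at the
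other bit. Then
\begin{equation}\label{eq:factor}
g(x)=g(a)\prod_{i\sim j}[x_i\oplus x_j=a_i\oplus a_j]\ \prod_B w_B(x_{\min B}).
\end{equation}
To see this, take any factorization of $g$. Its binary factors divide the
coordinates into connected components. The value $g(x)$ is zero unless $x$ arises
from $a$ by flipping whole components, and each flipped component $C$ multiplies
$g(a)$ by $g(a^C)/g(a)$. Every component with a nonzero ratio is a class of
$\sim$. The remaining components, if there are any, form one class $B$ with
$g(a^B)=0$. This gives \eqref{eq:factor}, whose factors can all be found by
scanning the table.

We may now assume that all constraints are unary, $\EQ$, or $\XOR$. Acyclicity
may have been lost, but we do not need it. Form a graph on the pairs $(v,b)$ of a
variable and a bit. For both values of $b$, join $(v,b)$ to $(v',b)$ for each
$\EQ(v,v')$, and to $(v',1-b)$ for each $\XOR(v,v')$. If some $(v,0)$ is
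connected to $(v,1)$, then $\cnt(I)=0$. Otherwise the components come in
complementary pairs $\{H,\bar H\}$, and satisfying the binary constraints means
choosing one component from each pair. Hence
\[
\cnt(I)=\prod_{\{H,\bar H\}}\bigl(w(H)+w(\bar H)\bigr),
\]
where $w(H)$ is the product of $u(b)$ over all $(v,b)\in H$ and all unary
constraints $u$ on $v$. Logspace connectivity and a constant number of registers
suffice to evaluate this product.
\end{proof}

\begin{proposition}\label{prop:hard}
If $f\notin\ED$, then $\acsp(f,\UU,\{\one_k\}_{k\geq1})$ is $\slog$-hard under
logspace reductions.
\end{proposition}

\begin{proof}
Let $\varphi\in\slog$, let $x$ be an input of length $n$, and take the circuit
that computes $\varphi$ on this length.

\emph{Counting labelings of a tree.}
Add a symbol $\top$ with $\val(\top)=1$, and name $\top$ and the gates by strings
of $m=O(\log n)$ bits. Let $R\subseteq\{0,1\}^{3m}$ consist of the following
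triples:
\begin{itemize}
\item $(\gamma,\alpha,\beta)$ for each AND gate $\gamma$ with first input
$\alpha$ and second input $\beta$;
\item $(\gamma,\alpha,\top)$ for each OR gate $\gamma$ and each input $\alpha$ of
$\gamma$;
\item $(\gamma,\top,\top)$ for $\gamma=\top$ and for each literal $\gamma$ that is
true on $x$.
\end{itemize}
In every case $\val(\gamma)=\sum_{(\gamma,\alpha,\beta)\in R}\val(\alpha)\val(\beta)$.
Call a labeling of a complete binary tree by $m$-bit strings \emph{valid} if
every leaf is labeled $\top$ and, at every inner node, the labels of the node,
its left child, and its right child form a triple in $R$. Let $N_j(\gamma)$ count
the valid labelings of the tree of height $j$ with root label $\gamma$. Then
$N_j(\top)=1$ and
$N_{j+1}(\gamma)=\sum_{(\gamma,\alpha,\beta)\in R}N_j(\alpha)N_j(\beta)$. By
induction, $N_j(\gamma)=\val(\gamma)$ whenever $j$ exceeds the length of the
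longest path from a literal to $\gamma$. So there is a tree $T$ of height
$O(\log n)$ on which $\varphi(x)$ counts the valid labelings whose root label is
the output gate.

\emph{The instance.}
Give each node $v$ of $T$ a block $X_v$ of $m$ variables. Use $\Delta_0$ and
$\Delta_1$ to pin the root block to the output gate and the leaf blocks to
$\top$. For each inner node $v$ with children $v0$ and $v1$, let
$Y_v=(X_v,X_{v0},X_{v1})$. For each $a\in\{0,1\}^{3m}\setminus R$, add the gadget
\eqref{eq:clause} for $[Y_v\neq a]$, with its own set $W_{v,a}$ of auxiliary
variables. Finally, put a constant constraint $\one$ on each $Y_v$ and on each
$Y_v\cup W_{v,a}$. Call the result $I$. Summing out the auxiliary variables leaves
the condition $Y_v\in R$ at every inner node, so $\cnt(I)=\varphi(x)$.

\emph{Acyclicity.}
The scope of each pin and of each gadget constraint lies inside the scope of a
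constant constraint, so we delete it. Every auxiliary variable now lies in one
hyperedge, so we delete it too. Only the hyperedges $Y_v$ remain. For a deepest
remaining $v$, the blocks $X_{v0}$ and $X_{v1}$ lie in $Y_v$ alone and can be
deleted. What is left of $Y_v$ is $X_v$, which is contained in the hyperedge of
the parent. We repeat this up to the root, and then delete the root block.

\emph{Space.}
There are polynomially many pairs $(v,a)$. Every constraint has arity $O(\log n)$
and hence a table of polynomial size. Membership in $R$ is decidable in
logarithmic space by uniformity. So a logspace machine can print $I$ by looping
over $v$, $a$, and the table positions.
\end{proof}

\subsection{Classification with Free Degenerate Constraints}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\FF\subseteq\ED$, then $\FF\cup\DG\cup\{\XOR\}\subseteq\ED$, and Proposition
\ref{prop:easy} applies. Otherwise choose $f\in\FF\setminus\ED$. The instances
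built in Proposition \ref{prop:hard} are instances of $\acsp(\FF,\DG)$, because
$\DG$ contains $\UU$ and every $\one_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dummy}]
The first half of (Y) is Proposition \ref{prop:easy}. For the second, let
$f\in\FF\setminus\ED$. If $\FF$ contains every $\one_k$, Proposition
\ref{prop:hard} applies directly. Suppose that $\FF$ is closed under adding dummy
variables, and fix $a$ with $f(a)\neq0$. In the instance of Proposition
\ref{prop:hard}, replace each constant constraint $\one(Z)$ by the constraint
$f'(y,Z)=f(y)$, which is in $\FF$, on a fresh tuple $y$. Pin $y$ to $a$ and apply
$[1/f(a),1/f(a)]$ to $y_1$. The count is unchanged. Deleting the new unary
hyperedges and then the new variables restores the old hypergraph, so the
instance is still acyclic.
\end{proof}

\subsection{The Case of Free Unary Constraints Only}

Without constraints of growing arity, an acyclic instance is no stronger than a
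formula.

\begin{lemma}\label{lem:formula}
Fix $k$. A logspace machine converts every acyclic instance $I$ with arities at
most $k$ into a shallow formula of value $\cnt(I)$ whose leaves are $0$, $1$, and
table entries of $I$.
\end{lemma}

\begin{proof}
Join two variables if they share a scope. When a variable is deleted in the
process that empties the hypergraph, its remaining neighbors lie in one
hyperedge, so they form a clique of size less than $k$. Hence this graph has
treewidth less than $k$. Take the decomposition of Fact \ref{fact:tw}. Each scope
is a clique and therefore lies in some bag. Attach each constraint to the first
such bag.

For a node $s$ and an assignment $\alpha$ to its bag, let $w_s(\alpha)$ be the
product of the constraints attached to $s$, and put
\[
Z(s,\alpha)=w_s(\alpha)\prod_{s'\text{ child of }s}\ \sum_{\beta}Z(s',\beta).
\]
Here $\beta$ ranges over the assignments to the bag of $s'$ that agree with
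$\alpha$ on common variables. The bags containing any given variable form a
subtree, so $\cnt(I)=\sum_\alpha Z(\text{root},\alpha)$. Unfold this recurrence.
Each of its $O(\log n)$ levels adds constant depth, and each $w_s(\alpha)$ is a
balanced product of depth $O(\log n)$ that contains no further $Z$. The formula
is therefore shallow. A position in it is a string of $O(\log n)$ bits, and the
gate at that position is found by walking down the decomposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
(1) Combine Lemma \ref{lem:formula} with Fact \ref{fact:eval}.

(2) Clearly (a) implies (b). Assume (c). Then every $\varphi\in\slog$ reduces to
$\acsp(\UU)$: compute $\varphi(x)$ and print one variable with the constraint
$[\varphi(x),0]$. Together with Proposition \ref{prop:easy}, this gives (a). Also,
every language in $\logcfl$ has the form $\{x:\varphi(x)>0\}$ with
$\varphi\in\slog$, so (c) implies $\logcfl\subseteq\mathrm{L}$.

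It remains to derive (c) from (b). By \eqref{eq:factor}, the support of a nonzero
member of $\ED$ has size a power of two, so $\OR_2\notin\ED$. Thus (b) gives, for
each $\varphi\in\slog$, a logspace reduction $h$ to $\acsp(\OR_2,\UU,\XOR)$. Let
$c=(c_1,\ldots,c_e)$ be its constants. Apply Lemma \ref{lem:formula} to $h(x)$,
write out the weights as formulas, and carry numerators and denominators
separately through the gates. In logarithmic space we obtain shallow formulas for
two integer polynomials $A$ and $B$ with
\[
A(c)=\varphi(x)\,B(c),\qquad B(c)\neq0 .
\]
If there are no constants, Fact \ref{fact:eval} now computes $\varphi(x)$.

In general we replace the constants by rational matrices. Let
$t=(t_1,\ldots,t_s)$ be a transcendence basis of $\mathbb{Q}(c)$. Then
$\mathbb{Q}(c)$ has finite degree $\rho$ over $\mathbb{Q}(t)$, so it embeds in the
ring of $\rho\times\rho$ matrices over $\mathbb{Q}(t)$. Let $C=(C_1,\ldots,C_e)$
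be the images of the constants, and let $q\in\mathbb{Z}[t]$ be a common
denominator of their entries. None of these objects depends on $x$. We have
$A(C)=\varphi(x)B(C)$ and $B(C)\neq0$.

The degree of $B$ is at most the number $d=n^{O(1)}$ of leaves in its formula. So
$q^dB(C)$ is a nonzero matrix of polynomials, and the entries of $q\cdot q^dB(C)$
have degree at most some $d'=O(d)$. Hence there is a point
$\tau\in\{0,\ldots,d'\}^s$ with $q(\tau)\neq0$ and $B(C(\tau))\neq0$. We try all
of these polynomially many points. The matrices have constant size, so each entry
of $A(C(\tau))$ and of $B(C(\tau))$ is a quotient of two shallow integer
formulas, which Fact \ref{fact:eval} evaluates. When we meet a nonzero entry of
$B(C(\tau))$, we divide the corresponding entry of $A(C(\tau))$ by it and obtain
$\varphi(x)$. Thus $\varphi\in\fl$.

(3) If (b) holds for reductions in $\flc$, then (1) and closure under composition
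give $\slog\subseteq\flc$. Conversely, that inclusion gives (a) by the
one-variable reduction above.
\end{proof}

Two steps of \cite{Yam24} account for the discrepancy. First, its Section 2.2
takes all gates to have fan-out one, whereas the identity
$\slog=\#\mathrm{SAC}^1$ concerns unrestricted fan-out. Circuits of fan-out one
are formulas, and their accepting subtrees can be counted in logarithmic space
\cite{BCGR92,BC92,CDL01}. If $\slog$ were redefined by such circuits, the
one-variable reduction would prove (Y), but it would prove every $\acsp(\FF,\UU)$
hard, including those with $\FF\subseteq\ED$. Second, the proof of its Lemma 3.3
replaces constraints by acyclic gadgets, and this need not preserve acyclicity.
For example, $\OR_3(x,y,z)$ together with constraints on the three pairs of its
variables is acyclic. Replacing $\OR_3$ by a star of binary constraints leaves
the triangle uncovered.

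\section{Concluding Remarks}

The set $\ED$ marks the boundary between $\flc$ and $\slog$-hardness once
degenerate constraints of all arities are free. In that setting $\XOR$ makes no
difference, so the implication-type sets that are singled out in
\cite[Theorem 1.2]{Yam24} need no separate case. With only unary constraints and
$\XOR$ free, every set of bounded arity gives a problem in $\flc$. Lemma
\ref{lem:formula} and Fact \ref{fact:eval} also put the problem \#Acyc-2SAT of
\cite{Yam24} in $\fl$, so it is not $\slog$-hard unless $\slog\subseteq\fl$.
We leave two questions open.

\begin{enumerate}
\item Which sets $\FF$ of unbounded arity make $\acsp(\FF,\UU,\XOR)$ hard for
$\slog$? Corollary \ref{cor:dummy} gives only sufficient conditions.
\item For finite $\FF$, how do the problems $\acsp(\FF,\UU)$ compare under
reductions weaker than logarithmic space?
\end{enumerate}

\end{document}
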